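# Entrywise Transfer Learning for Reduced Rank Time Series Models with Fewer Observations than Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for vector autoregressive (VAR) models with a shared low-rank component and group-specific sparse components has so far relied on estimating the low-rank matrix. This requires the total sample size $N$ to exceed the dimension $p$. We show that individual coefficients of the target model can be learned from polynomially fewer observations, and we determine how many. With $r$ factors and known idiosyncratic covariance, the minimax mean squared error is the usual transfer error plus a term of exact order $N^{-1}(1+p/N)^{2r-1}$. A target series of length $n_0$ therefore attains the root-$n_0$ rate if and only if $N\gtrsim n_0^{1/2r}p^{1-1/2r}$. Above this threshold, a standard least squares interval is valid once the auxiliary series are used to recentre it. For isotropic innovations the dependence on the rank becomes logarithmic: we prove upper and lower bounds whose exponents are both $\log_2 r+O(\log\log r)$.

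## 1 INTRODUCTION

VAR models are used in economics, genomics and neuroscience to decide which variables drive which others. In the model $X_t=BX_{t-1}+\epsilon_t$, the entry $B_{ij}$ measures the direct effect of variable $j$ on the forecast of variable $i$. When the dimension $p$ is large, $B$ is often taken to be sparse (Basu and Michailidis, 2015), or the sum of a rank-$r$ matrix $L$ and a sparse matrix (Basu et al., 2019). The low-rank part is expensive, since estimating it in Frobenius norm takes more observations than variables.

Ma and Safikhani (2025) asked what can be done when the series is too short for this. Building on Li et al. (2022), they add $K$ auxiliary series with transition matrices $B_k=L+S_k$, estimate $L$ from all $N$ observations, and then treat the sparse part of the target. Their entrywise confidence intervals require $N\gg n_0rp$, where $n_0$ is the length of the target series. Later work transfers shared subspaces (Lin et al., 2025) or sharpens the pooled Frobenius rate (Fan et al., 2026). These methods also estimate the low-rank structure, so their guarantees need $N\gg p$.

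This paper determines how much data one coefficient of $B_0$ needs. Suppose that the informative series, including the target, have total length $n_{\mathcal A_0}$ and sparse components within $h$ of $S_0$. In the model of Section 2, the minimax mean squared error is of order

$$
\psi_\kappa:=1\wedge\left\{\frac1{n_{\mathcal A_0}}+\Big(h^2\wedge\frac1{n_0}\Big)+\frac1N\Big(1+\frac pN\Big)^{\kappa}\right\}\tag{1}
$$

with $\kappa=2r-1$. The first two terms are familiar from transfer learning; see Meng and Li (2026) for their role in honest inference. The last term is the price of not knowing the factor structure. For one factor, root-$n_0$ estimation needs only $N\asymp\sqrt{n_0p}$.

The closest work outside transfer learning is that of Kong and Valiant (2018). They estimate the noise level of a dense regression with well-conditioned design to a fixed accuracy $\varepsilon$ from $p^{1-\Theta(1/\log(1/\varepsilon))}$ independent observations. We borrow their use of products of independent moment estimates, which also underlies higher-order influence functions (Robins et al., 2008). Lu (2026) studies linear functionals of dense regressions when the sample size is proportional to $p$. Vu et al. (2025) show that a symmetric transition matrix with isotropic innovations can be learned entrywise from $O(\log p)$ observations. Our lower bounds show that without symmetry, rank one already requires order $\sqrt p$.

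The paper makes three contributions.

1. It reduces transfer to a single reduced rank VAR that is common to all groups, however different their sparse components are. This yields the rate (1) and valid confidence intervals with $N\ll p$.
2. It proves a matching lower bound, through a general indistinguishability result for randomly rotated Gaussian time series.
3. It shows that for isotropic innovations the exponent is $\log_2r+O(\log\log r)$. This effect comes from the equation linking the covariance of a VAR to its transition matrix.

Section 2 states the model, Section 3 gives the algorithm and the theorems, and Section 4 discusses their limits. All proofs are in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm. $\|\cdot\|_F$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise norms. A prime denotes transposition and $e_j$ is a coordinate vector. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $r$ and on the number $\gamma$ below.

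## 2 MODEL FORMULATION

We observe $n_k$ consecutive values of each of the independent stationary series

$$
X_t^{(k)}=B_kX^{(k)}_{t-1}+\epsilon_t^{(k)},\qquad B_k=L+S_k,\qquad \epsilon^{(k)}_t\overset{iid}{\sim}N(0,\Sigma),\qquad 0\le k\le K.
$$

Group 0 is the target, and $N=\sum_kn_k\ge3$. The informative set $\mathcal A_0$ contains 0, and $n_{\mathcal K}=\sum_{k\in\mathcal K}n_k$ for any set $\mathcal K$ of groups. We fix an entry $(i,j)$, possibly diagonal, and a number $\gamma\ge2$.

* **(A1) Stability.** $\Sigma\succeq I$ and $\Gamma_k:=\mathrm{Cov}(X^{(k)}_t)\preceq\gamma I$ for all $k$.
* **(A2) Factor structure.** The $p\times2p$ matrix $[L,\ \Sigma-I]$ has rank at most $r$, where $r\geq1$.
* **(A3) Sparsity.** Every $S_k$ vanishes outside a set $J\ni i,j$ of $s$ columns, and $\|S_k-S_0\|_1\le h$ for $k\in\mathcal A_0$.
* **(A4) Lengths.** $\min_kn_k\ge C_0(K+1)(s\log N)^4$, for a large enough $C_0=C_0(r,\gamma)$.

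Under (A1), condition (A2) says that
$$X_t=S_kX_{t-1}+U(V'X_{t-1}+\eta_t)+\xi_t.$$
Here $U,V$ are unknown $p\times r$ matrices, the factor shocks $\eta_t$ have unknown covariance, and $\xi_t\sim N(0,I)$. No incoherence, eigengap or signal strength is assumed. Condition (A4) does not involve $p$.

Let $\Theta_r$ be the set of parameters satisfying (A1)–(A3), and let $\Theta_r^{\rm iso}$ be its subset with $\Sigma=I$. Define

$$
\mathfrak R(\Theta)=\inf_{\widehat\theta}\ \sup_{\Theta}\ \mathbb E\big(\widehat\theta-(B_0)_{ij}\big)^2 .
$$

The estimator may use $r,\gamma,J,\mathcal A_0$ and $h$. The choice $\mathcal A_0=\{0\}$ is always available and needs no knowledge of similarity. Section 3.3 removes the knowledge of $J$.

## 3 ESTIMATION PROCEDURE AND THEORETICAL RESULT

Let $z_t$ be the subvector of $X_t$ indexed by $J$. Regressing $X_{t,i}$ on the past of $z$ is a low-dimensional problem, but it suffers from omitted variable bias. The procedure rests on the fact that this bias is the same in every group.

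**Proposition 1.** *Under (A1)–(A3) there is a matrix $G$, not depending on $k$, whose column space lies in that of $L$ and which has the following properties. The matrix $B_k-G$ vanishes outside the columns $J$. In every group, the prediction error $\tilde X_t=X_t-\mathbb E[X_t\mid z_u,\,u<t]$ satisfies*

$$
\tilde X_t=G\tilde X_{t-1}+\epsilon_t,\qquad X_t=\sum_{a\ge1}G^{a-1}(B_k-G)X_{t-a}+\tilde X_t.\tag{2}
$$

*Its covariance $P$ satisfies $I\preceq P\preceq\gamma I$.*

The underlying idea is that a Kalman prediction error is unaffected by known inputs (Anderson and Moore, 1979). By (2), the coefficient of $X_{t-1,j}$ in the regression above is $\phi_k=(B_k-G)_{ij}$. Hence

$$(B_0)_{ij}=\phi_0+G_{ij}.$$

We estimate the scalar $G_{ij}$ from all groups and $\phi_0$ from the informative ones.

For a VAR with transition matrix $G$ and stationary covariance $P$, put

$$
M_0=P-I,\qquad M_a=G^aP,\qquad M_{-a}=M_a'\qquad(a\ge1).
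$$

A *word* is a sequence of integers $\mathbf a=(a_1,\dots,a_l)$, of length $|\mathbf a|=l$. Write $M_{\mathbf a}=M_{a_1}\cdots M_{a_l}$ and $w_{\mathbf a}(G,P)=(M_{\mathbf a})_{ij}$. Let $q=4r+4$, and let $\mathcal W$ consist of the words with $1\le|\mathbf a|\le q$ and entries in $[-q,q]$.

Relabel the variables so that $i,j\in\{1,2\}$. Let $\mathcal S$ be the compact set of pairs of square matrices of order $2r+2$ with

$$
I\preceq P\preceq\gamma I,\qquad P-GPG'\succeq I,\qquad \mathrm{rank}[G,\ P-I]\le r.
$$

Let $\mathcal S^{\rm iso}$ be its subset with $P-GPG'=I$. Finally, put $R=(1+p/N)^{1/2}$ and $\rho=(1-1/\gamma)^{1/2}$. Let $\ell$ be the least integer with $\rho^\ell\le N^{-2}$, and let $Z_t=(z_{t-1}',\dots,z_{t-\ell}')'$.

**Algorithm 1: Transfer learning for one coefficient**

*Preparation.* Cut series $k$ into $8q$ consecutive pieces of length $\lfloor n_k/8q\rfloor$. Label the even-numbered pieces $(b,c)$, with $1\le b\le q$ and $1\le c\le4$, and call them blocks. Let $\mathrm{av}_{b,c}$ denote the average over $t$ in block $(b,c)$. Let $\widehat\Omega_{k,b}$ be the inverse of $\mathrm{av}_{b,3}Z_tZ_t'$, after raising all eigenvalues below $1/8\gamma$ to $1/8\gamma$. For $0\le a\le q$ compute

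$$
\widehat\beta_{k,b}=(\mathrm{av}_{b,2}X_tZ_t')\,\widehat\Omega_{k,b},\qquad
\widehat C_{a,k,b}=\mathrm{av}_{b,1}X_tX_{t-a}'-\widehat\beta_{k,b}\,\mathrm{av}_{b,4}Z_tX_{t-a}'.
$$

*Step 1.* Set $\widehat M_{a,b}=\sum_k(n_k/N)\widehat C_{a,k,b}-\mathbf 1_{a=0}I$, and $\widehat M_{-a,b}=\widehat M_{a,b}'$ for $a\geq1$. For $\mathbf a\in\mathcal W$ of length $l$, put
$$\widehat w_{\mathbf a}=(\widehat M_{a_1,1}\widehat M_{a_2,2}\cdots\widehat M_{a_l,l})_{ij}.$$
Choose $(\widehat G,\widehat P)$ in a finite $1/N$-net of $\mathcal S$, or of $\mathcal S^{\rm iso}$ in the isotropic model, to minimize

$$
\max_{\mathbf a\in\mathcal W}R^{1-|\mathbf a|}\,\big|\widehat w_{\mathbf a}-w_{\mathbf a}(\widehat G,\widehat P)\big|.
$$

*Step 2.* Let $\widehat\phi_k$ be the entry of $\widehat\beta_{k,1}$ in row $i$ and in the column of $X_{t-1,j}$. Take $\mathcal K=\mathcal A_0$ if $h^2\le1/n_0$, and $\mathcal K=\{0\}$ otherwise. Output
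$$\widehat G_{ij}+\sum_{k\in\mathcal K}\frac{n_k}{n_{\mathcal K}}\widehat\phi_k,$$
truncated to $[-\sqrt\gamma,\sqrt\gamma]$.

The matrix $\widehat G$ has order $2r+2$, and only its $(i,j)$ entry is used. For fixed $r$ the running time is polynomial in $p$ and $N$.

### 3.1 Step 1: Estimating the Shared Bias

Put $\overline\kappa=(2r-1)\wedge(\lceil\log_2r\rceil+3)$.

**Theorem 1.** *Assume (A4). Let $\kappa=2r-1$ on $\Theta_r$ and $\kappa=\overline\kappa$ on $\Theta_r^{\rm iso}$. Then*
$$\mathbb E(\widehat G_{ij}-G_{ij})^2\lesssim\frac1N\Big(1+\frac pN\Big)^{\kappa}.$$

**Remark 1.** A word of length $l$ can be estimated with squared error of order $N^{-1}(1+p/N)^{l-1}$. The exponent therefore reflects how long the words must be to determine $G_{ij}$. The length $2r$ parallels the theory of weighted automata (Schützenberger, 1961) and of finitely supported mixing measures (Wu and Yang, 2020). The logarithmic bound comes from a different argument, the doubling inequality of Lemma 4.

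### 3.2 Step 2: Transfer Learning for the Target Coefficient

**Theorem 2.** *Under (A4), for all $p$ and $h\geq0$,*
$$\mathfrak R(\Theta_r)\asymp\psi_{2r-1},$$
*and Algorithm 1 attains this rate.*

Let $\underline\kappa$ be the largest integer $\kappa\geq1$ with $80\kappa^32^\kappa\le r$, or 1 if there is none.

**Theorem 3.** *Under (A4), for all $p$ and $h\geq0$,*
$$\psi_{\underline\kappa}\lesssim\mathfrak R(\Theta_r^{\rm iso})\lesssim\psi_{\overline\kappa},$$
*and Algorithm 1 attains the upper bound. Both exponents equal 1 when $r=1$, and both are $\log_2r+O(\log\log r)$ as $r\to\infty$.*

**Remark 2.** Let $n_0\to\infty$. By Theorem 2, consistent estimation is possible exactly when $N\gg p^{1-1/2r}$. The risk is $O(1/n_0)$ exactly when $N\gtrsim n_0^{1/2r}p^{1-1/2r}$. Every auxiliary observation counts towards $N$, including those from non-informative groups. Such groups can take a short target series from inconsistency to the parametric rate.

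**Remark 3.** Some restriction on $\Sigma$ is necessary. The hard instances for Theorem 2 have $\mathrm{rank}(L)\le1$ for every $r$. So if $\Sigma$ is subject only to (A1), no estimator is uniformly consistent when $N\le p^{1-\varepsilon}$, for any fixed $\varepsilon>0$.

**Remark 4.** The matrix $S_0$ is usually separated from $L$ by a constraint $\|L\|_\infty\le\theta$. This does not remove the phenomenon. If $r\ge2$ and $\theta\ge C\sqrt{\log p/p}$, the minimax risk for $(S_0)_{ij}$ on the constrained part of $\Theta_r$ lies between $c\,\psi_{2r-3}$ and $C(\psi_{2r-1}+\theta^2)$.

### 3.3 Selecting the Sparse Columns

For fixed $s$, an unknown $J$ costs only logarithmic factors, and all entries can be estimated at once.

**Theorem 4.** *Suppose that the $S_k$ vanish outside an unknown set of at most $s$ columns, with the other conditions on the parameters unchanged. Let $g=\lceil64s\log(pN)\rceil$, and assume $\min_kn_k\ge C_0\,g\,(K+1)(s\log N)^4$ for a large enough $C_0$. With $\kappa$ as in Theorem 1, there is an estimator satisfying*
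$$\mathbb E\|\widehat B_0-B_0\|_\infty^2\lesssim g^{\kappa+1}\psi_\kappa .$$

### 3.4 Inference for the Target Coefficient

Let $J$ be known. Regress $X_{t,i}$ on $Z_t$ by least squares in the target series. Let $\widehat\phi^{\,\rm ols}$ be the coefficient of $X_{t-1,j}$, and let $\widehat{\rm se}$ be its usual standard error.

**Corollary 1.** *Take $\kappa$ as in Theorem 1. Along any sequence of models satisfying (A1)–(A4) with $n_0\to\infty$ and $n_0N^{-1}(1+p/N)^\kappa\to0$,*
$$\frac{\widehat\phi^{\,\rm ols}+\widehat G_{ij}-(B_0)_{ij}}{\widehat{\rm se}}\ \Rightarrow\ N(0,1).$$

No condition on $h$ or on the sparsity of $\Gamma_0^{-1}$ is needed.

## 4 DISCUSSION

For entrywise questions, it suffices to transfer one omitted variable bias, which is far cheaper to learn than the low-rank matrix. Its cost has exponent $2r-1$ when the factors receive their own shocks, and exponent about $\log_2r$ when they do not.

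Several limits remain. Ma and Safikhani (2025) allow general, group-specific innovation covariances. We assume a common covariance with known idiosyncratic part, and Remark 3 shows that this structure cannot simply be dropped. The exponents in Theorem 3 differ by $O(\log\log r)$, and the estimator in Theorem 4 searches over subsets. The constants' dependence on $r$ is not explicit, and (A4) has not been optimized. The results are theoretical, and the numerical performance of Algorithm 1 has not been studied.

# Appendix

Section A collects known facts, Section B proves four lemmas, Section C proves the propositions, and Section D proves the theorems.

## A Prior Knowledge

**Stable VAR models.** If $\Gamma-B\Gamma B'\succeq I$ and $I\preceq\Gamma\preceq\gamma I$, then $B\Gamma B'\preceq\rho^2\Gamma$. Hence

$$\|B^a\|\le\sqrt\gamma\,\rho^a.\tag{3}$$

Normalize spectral densities so that standard white noise has density $I$. Under (A1), the spectral density of $X_t$ has eigenvalues in $[1/4\gamma,\,C]$. The covariance matrix of any finite stretch of a stationary series obeys the same bounds as its spectral density (Basu and Michailidis, 2015, Proposition 2.3).

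**Curve selection** (Bochnak et al., 1998, Proposition 8.1.13). If a point lies in the closure of a real semialgebraic set, then some real analytic curve passes through that point at $t=0$ and lies in the set for all small $t>0$.

**Orthogonal invariants** (Weyl, 1939; Procesi, 1976). The polynomial invariants of finitely many matrices and vectors under the orthogonal group are generated by $\mathrm{tr}\,W$ and $u'Wv$. Here $W$ runs over products of the matrices and their transposes, including the empty product, and $u,v$ run over the vectors.

Apply this on $e^\perp$, for a unit vector $e$, and expand the projection $I-ee'$. It follows that a polynomial in matrices $M_a=M_{-a}'$ that is invariant under all orthogonal maps fixing $e$ is a polynomial in the quantities $\mathrm{tr}\,M_{\mathbf a}$ and $e'M_{\mathbf a}e$.

**Power series modules.** Let $\mathcal O=\mathbb R[[t]]$ and let $\mathbb F$ be its field of fractions. Submodules of $\mathcal O^q$ are free of rank at most $q$. A *lattice* in a finite-dimensional $\mathbb F$-space is a finitely generated $\mathcal O$-submodule that spans it. For lattices $\mathcal P\subset\mathcal Q$, the index $[\mathcal Q:\mathcal P]=\dim_{\mathbb R}\mathcal Q/\mathcal P$ is finite. If it is at most $\nu$, then $t^\nu\mathcal Q\subset\mathcal P$. We also use the following fact.

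**(N)** Suppose that a module $\Lambda\subset\mathcal O^q$ of rank at most $n$ is generated by all products of certain operators applied to certain vectors. Then products of at most $n-1$ operators suffice.

Indeed, the spans of the products of increasing length grow strictly in $\Lambda/t\Lambda$ until they fill it. This space has dimension at most $n$, and Nakayama's lemma lifts the conclusion to $\Lambda$.

## B Useful Lemmas with Proofs

**Lemma 1.** *Let $(U_t,V_t)$ be centred, jointly Gaussian and stationary. Suppose that one of the two series has spectral density bounded by $C$, and the other has covariance bounded by $C$. Then*
$$\mathrm{Var}\Big(n^{-1}\sum_{t=1}^nU_t'FV_t\Big)\lesssim\|F\|_F^2/n.$$

**Proof.** Say $U$ has bounded spectral density. Write the stacked vectors $(U_t)$ and $(FV_t)$ as $A_1\zeta$ and $A_2\zeta$, with $\zeta$ standard normal. The variance of $\zeta'A_1'A_2\zeta$ is at most $2\|A_1\|^2\|A_2\|_F^2\lesssim n\|F\|_F^2$. ∎

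**Lemma 2.** *Let $s\le N$. Take at most $N$ stretches of data, such that any two from the same series are at least $C\log N$ time points apart, with $C$ large. Their joint law is within $1/N$ in total variation of the product of their laws.*

**Proof.** The mutual information of $X_t$ and $X_{t+a}$ in group $k$ is
$$-\tfrac12\log\det\big(I-\Gamma_k^{-1/2}B_k^a\Gamma_k(B_k^a)'\Gamma_k^{-1/2}\big).$$
The subtracted matrix has rank at most $r+s$ and norm at most $\rho^{2a}$, so this is at most $C(r+s)\rho^{2a}$. By the chain rule and the Markov property, the Kullback–Leibler divergence from the product law is bounded by a sum of at most $N$ such terms. Apply Pinsker's inequality. ∎

By (A4), Lemma 2 applies to the blocks of Algorithm 1 together with the lagged values they use. The final estimators and their targets are bounded. We may therefore treat the blocks as independent, at a cost of $C/N$ in risk.

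**Lemma 3.** *Let $m=s\ell$. Under (A1)–(A4), with independent blocks,*
$$\|\mathbb E\widehat C_{a,k,b}-G^aP\|\lesssim\frac{m^2}{n_k},\qquad \mathrm{Var}\langle\widehat C_{a,k,b},F\rangle\lesssim\frac{\|F\|_F^2}{n_k}.$$
*Moreover, $|\mathbb E\widehat\phi_k-\phi_k|\lesssim m^2/n_k$ and $\mathrm{Var}(\widehat\phi_k)\lesssim1/n_k$.*

**Proof.** Drop $k$ and $b$, and write $n=n_k$, so that $m^4\lesssim n$. Put
$$H=\mathbb EX_tZ_t',\quad H_a=\mathbb EZ_tX_{t-a}',\quad \Omega=\mathrm{Cov}(Z_t)^{-1},\quad\beta=H\Omega.$$
All four have bounded operator norm.

By (2) and (3), $X_t=\beta^*Z_t+\tilde X_t+\zeta_t$, where $\beta^*$ contains the first $\ell$ coefficients in (2) and $\|\mathrm{Cov}(\zeta_t)\|\lesssim N^{-4}$. Thus $\|\beta-\beta^*\|\lesssim N^{-2}$. The norms of the $\ell$ lag coefficients in $\beta$ have a bounded sum, so $\beta Z_t$ has bounded spectral density. Also $\mathbb E\tilde X_tX_{t-a}'=\mathbb E\tilde X_t\tilde X_{t-a}'=G^aP$. Hence $C_a:=\mathbb EX_tX_{t-a}'-\beta H_a$ is within $CN^{-2}$ of $G^aP$.

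Let $\Delta_1,\dots,\Delta_4$ be the centred averages over the four blocks. Each entry of $\Delta_3$ is a Gaussian quadratic form with variance at most $C/n$, so $\mathbb E\|\Delta_3\|_F^4\lesssim m^4/n^2$. We claim that

$$\widehat\Omega=\Omega-\Omega\Delta_3\Omega+Q,\qquad\|Q\|_F\lesssim\|\Delta_3\|_F^2.$$

If $\|\Delta_3\|_F\le1/8\gamma$, no eigenvalue is raised and $Q=\Omega\Delta_3\widehat\Omega\Delta_3\Omega$. Otherwise, use the bound $\|\widehat\Omega-\Omega\|_F\lesssim\|\Delta_3\|_F$. It holds because raising the eigenvalues is a projection onto a convex set containing $\mathrm{Cov}(Z_t)$. Consequently

$$
\widehat C_a-C_a=\Delta_1-H\widehat\Omega\Delta_4-\Delta_2\widehat\Omega(H_a+\Delta_4)+\beta\Delta_3\Omega H_a-HQH_a.
$$

The first four terms are centred. By Lemma 1, applied conditionally on the other blocks, their inner products with $F$ have second moments at most $C\|F\|_F^2/n$. For the third term we use $\mathbb E\|F(H_a+\Delta_4)'\|_F^2\lesssim(1+m/n)\|F\|_F^2$. For the fourth we take $U_t=\beta Z_t$ and $V_t=H_a'\Omega Z_t$.

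The Frobenius norm of the last term has mean at most $Cm^2/n$ and second moment at most $Cm^4/n^2\lesssim1/n$. This proves the first two claims. The other two follow in the same way from $\widehat\beta-\beta=\Delta_2\widehat\Omega-\beta\Delta_3\Omega+HQ$. ∎

The next lemma is the source of the logarithm in Theorem 3.

**Lemma 4 (doubling).** *Let $u,y,\Gamma$ be operators on a finite-dimensional $\mathbb F$-space, with $\Gamma(I-uy)=I$ and $\mathrm{rank}(y)\le2r$. Suppose that $\Lambda$, $\mathcal U=\sum_{a\ge0}u^a\Lambda$ and $\mathcal Y=\sum_{a\ge0}y^a\Lambda$ are lattices. Let $R\in\mathbb F\setminus\{0\}$ satisfy $R^{-1}\in\mathcal O$ and*
$$\Gamma(\mathcal U+\mathcal Y)\subset R\Lambda.$$
*Then $\mathcal Y\subset R^{\lceil\log_2r\rceil+4}\Lambda$.*

**Proof.** Let $R^{-1}$ vanish to order $\nu\geq0$ in $t$. For $n\ge0$ put
$$D_n=[\mathcal Y+R^n\mathcal U:R^n\mathcal U],\qquad E_n=[\mathcal Y+R^n\Lambda:R^n\Lambda].$$
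Since $\Lambda\subset\mathcal U$, we have $D_n\le E_n$.

By hypothesis, $R^{-1}\mathcal Y\subset(I-uy)\Lambda\subset\mathcal U+u\mathcal Y$. Hence
$$\mathcal P:=R^{-1}\mathcal Y+R^n\mathcal U\ \subset\ \mathcal Q:=u\mathcal Y+R^n\mathcal U.$$
Scaling by $R$ gives $[\mathcal P:R^n\mathcal U]=D_{n+1}$. Since $u\mathcal U\subset\mathcal U$, the operator $u$ maps $(\mathcal Y+R^n\mathcal U)/R^n\mathcal U$ onto $\mathcal Q/R^n\mathcal U$. Therefore $[\mathcal Q:\mathcal P]\le D_n-D_{n+1}$.

Next, $\Gamma\mathcal P\subset R^{n+1}\Lambda$. So $\Gamma$ maps $\mathcal Q/\mathcal P$ onto $(\Gamma\mathcal Q+R^{n+1}\Lambda)/R^{n+1}\Lambda$. This quotient contains the image of $\mathcal Y$, because every $v\in\mathcal Y$ satisfies $v=\Gamma v-\Gamma uyv\in R\Lambda+\Gamma\mathcal Q$. We conclude that

$$D_{n+1}\le E_{n+1}\le D_n-D_{n+1}.\tag{4}$$

Since $\mathcal Y=\Lambda+y\mathcal Y$, the module $\mathcal M=(\mathcal Y+\mathcal U)/\mathcal U$ has at most $2r$ generators. Thus $D_0-D_1=\dim_{\mathbb R}\mathcal M/R^{-1}\mathcal M\le2r\nu$. By (4), $D_1\le2r\nu$ and $D_{n+1}\le D_n/2$. For $n=\lceil\log_2r\rceil+2$ we obtain $E_{n+1}\le D_n\le\nu$, and so $R^{-1}\mathcal Y\subset R^{n+1}\Lambda$. ∎

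## C Propositions with Their Proofs

The next proposition shows that the words determine $G_{ij}$ stably, including at degenerate parameters.

**Proposition 2.** *Let $\kappa=2r-1$ on $\mathcal S$ and $\kappa=\overline\kappa$ on $\mathcal S^{\rm iso}$. For any two pairs in the set and every real $R\ge1$,*
$$|G_{ij}-\bar G_{ij}|\lesssim\max_{\mathbf a\in\mathcal W}R^{\kappa+1-|\mathbf a|}\,|w_{\mathbf a}(G,P)-w_{\mathbf a}(\bar G,\bar P)|.$$

For the lower bounds, consider a continuously differentiable family $(G_\tau,P_\tau)$, $|\tau|\le\tau_0$, of VAR models on $\mathbb R^D$ satisfying (A1). Let $e$ be a unit vector and $\kappa\ge1$. Call the family *$\kappa$-matched* if

* $e'M_{\mathbf a}(\tau)e$ does not depend on $\tau$ for any word of length at most $\kappa$, with arbitrary integer entries, and
* $e'G_\tau e$ has nonzero derivative at $\tau=0$.

Extend such a family to $\mathbb R^p$ by adding standard white noise coordinates. Draw $O$ uniformly from the orthogonal matrices fixing $e$, and give every group the parameters $(OG_\tau O',OP_\tau O')$. Let $\mathbb Q_\tau$ be the resulting law of all the data.

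**Proposition 3.** *For a $\kappa$-matched family, if $p\ge N\vee2(D+\kappa+2)$, then*
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_\tau)\le C|\tau|\,\big\{1+N(N/p)^\kappa\big\}^{1/2},$$
*where $C$ depends only on the family and on $\kappa$.*

**Proposition 4.** *There exist:*

*(a) a $1$-matched family with $\Sigma=I$ and $\mathrm{rank}(G_\tau)=1$;*

*(b) for each $r\ge2$, a $(2r-1)$-matched family with $\mathrm{rank}[G_\tau,\,P_\tau-I]\le r$ and $\mathrm{rank}(G_\tau)=1$;*

*(c) for each $\kappa\ge1$, a $\kappa$-matched family with $\Sigma=I$ and $D\le80\kappa^32^\kappa$.*

### C.1 Proof of Proposition 1

Let $E$ be the $p\times s$ matrix with $z_t=E'X_t$. Start with group 0, where $\Sigma\preceq P\preceq\Gamma_0$. Conditioning additionally on $z_t$ gives
$$X_t-\mathbb E[X_t\mid z_u,\,u\le t]=\Pi\tilde X_t,\qquad\Pi=I-PE(E'PE)^{-1}E'.$$
Hence $\tilde X_{t+1}=B_0\Pi\tilde X_t+\epsilon_{t+1}$. Since $E'\Pi=0$ and $S_0=S_0EE'$, we have $B_0\Pi=L\Pi=:G$. For every $k$, the matrix $B_k-G=S_k+L(I-\Pi)$ vanishes outside the columns $J$. Also $P=GPG'+\Sigma$, so $G$ satisfies (3).

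In group $k$, *define* $\tilde X_t=\sum_{a\ge0}G^a\epsilon_{t-a}$, and put $Y_t=X_t-\tilde X_t$ and $\tilde z_t=E'\tilde X_t$. Then
$$Y_t=GY_{t-1}+(B_k-G)X_{t-1}=B_kY_{t-1}+(B_k-G)\tilde X_{t-1}.$$
Iterating the first equation gives (2), so $Y_t$ is a function of $(z_u)_{u<t}$. Iterating the second shows that $(z_u)_{u<t}$ is a function of $(\tilde z_u)_{u<t}$.

In group 0, $\tilde X_t$ is independent of $(\tilde z_u)_{u<t}$. The law of $\tilde X$ does not depend on $k$, so the same holds in group $k$. Thus $Y_t=\mathbb E[X_t\mid z_u,\,u<t]$. ∎

### C.2 Proof of Proposition 2

It suffices to treat $\kappa=2r-1$ on $\mathcal S$ and $\kappa=\lceil\log_2r\rceil+3$ on $\mathcal S^{\rm iso}$. Write $\Delta=G_{ij}-\bar G_{ij}$, and let $\Delta_{\mathbf a}$ be the difference of the two values of $w_{\mathbf a}$.

Suppose that the claim fails. Consider the two pairs together with numbers $R^{-1},\delta\in(0,1]$, subject to
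$$R^{\kappa+1-|\mathbf a|}|\Delta_{\mathbf a}|<\delta|\Delta|\quad\text{for all }\mathbf a\in\mathcal W.$$
This is a bounded semialgebraic set whose closure contains a point with $\delta=0$. Curve selection gives an analytic curve in the set along which $\delta(t)\to0$. On this curve, the matrix entries and $R^{-1}$ are elements of $\mathcal O$. Comparing orders of vanishing, we reach a contradiction once we prove

$$\Delta\in\sum_{\mathbf a\in\mathcal W}\mathcal O\,R^{\kappa+1-|\mathbf a|}\Delta_{\mathbf a}.\tag{5}$$

Put $x=G\oplus\bar G$, $y=x'$ and $\Gamma=P\oplus\bar P$, acting on $\mathcal O^q$. Let $M_a$ now refer to $(x,\Gamma)$. With $\mathbf e=(e_j,e_j)$ and $\mathbf f=(e_i,-e_i)$,
$$\Delta=\mathbf f'x\mathbf e,\qquad\Delta_{\mathbf a}=\mathbf f'M_{\mathbf a}\mathbf e,\qquad\mathbf f'\mathbf e=0.$$
Since $\det\Gamma$ is a unit of $\mathcal O$, the Cayley–Hamilton theorem expresses $\Gamma^{-1}$ as a polynomial in $M_0$ over $\mathcal O$.

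*The set $\mathcal S$.* Let $\Lambda$ be generated by the nonempty products of $M_0$ and $M_1$ applied to $\mathbf e$. It lies in the column space of $[x,\Gamma-I]$, so its rank is at most $2r$. By (N), applied to the vectors $M_0\mathbf e$ and $M_1\mathbf e$, products of length at most $2r$ generate $\Lambda$. Since $x\mathbf e=M_1\Gamma^{-1}\mathbf e\in\Lambda$, we obtain (5).

*The set $\mathcal S^{\rm iso}$.* Let $\Lambda$ be generated by the vectors $R^{-|\mathbf a|}M_{\mathbf a}\mathbf f$ over all words, including the empty one. By Cayley–Hamilton, entries in $[-q,q]$ suffice. By (N), lengths below $q$ suffice.

The space $\mathbb F\Lambda$ is invariant under every $M_a$. It is therefore invariant under $\Gamma^{\pm1}$, $x$, $y$ and $u:=\Gamma^{-1}x\Gamma$. These operators have entries in $\mathcal O$, so the modules $\mathcal U,\mathcal Y$ of Lemma 4 are lattices in $\mathbb F\Lambda$.

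The equation $\Gamma=I+x\Gamma y$ reads $\Gamma(I-uy)=I$. Moreover, $\Gamma=I+M_0$, and $\Gamma u^a=M_a$ and $\Gamma y^a=M_{-a}$ for $a\ge1$. Hence $\Gamma(\mathcal U+\mathcal Y)\subset R\Lambda$. Lemma 4 gives $y\mathbf f\in R^{\kappa+1}\Lambda$. Finally, $\Delta=\mathbf e'y\mathbf f$, and the transpose of a word matrix is a word matrix of the same length. This proves (5). ∎

### C.3 Proof of Proposition 3

We use rotation invariance to replace the derivative in $\tau$ by an average of higher derivatives of the likelihood, of the kind introduced by Bhattacharyya (1946). Most terms in this average are orthogonal.

*Step 1: setup.* Let $T_a$ be the $N\times N$ matrix with ones at the pairs of observations $((k,t+a),(k,t))$, and zeros elsewhere. For $M=(M_a)_{|a|<N}$ with $M_{-a}=M_a'$, let $g_M$ be the centred Gaussian density with covariance
$$\mathbf V=I+\sum_aT_a\otimes M_a.$$
Then $\mathbb Q_\tau$ has density $\mathbb E_O\,g_{OM(\tau)O'}$.

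Fix $\tau$. All derivatives in $M$ below are evaluated at $M(\tau)$, and $\dot M_{\mathbf a}=\frac d{d\tau}M_{\mathbf a}(\tau)$. Call the indices larger than $D$ *fresh*. The matrices $M_a(\tau)$ vanish in fresh rows and columns.

*Step 2: paths and cycles.* Let $\partial^a_{uv}$ be the derivative in the direction that adds $e_ue_v'$ to $M_a$ and $e_ve_u'$ to $M_{-a}$. We view it as an edge joining $u$ and $v$.

Write $\mathbf a^*=(-a_m,\dots,-a_1)$ for $\mathbf a=(a_1,\dots,a_m)$. Let $b_1,b_2,\dots$ be distinct fresh indices. For $m\ge2$ and $D\times D$ matrices $(Q_{\mathbf a})_{|\mathbf a|=m}$ with $Q_{\mathbf a^*}=Q_{\mathbf a}'$, define the path operator

$$
\mathcal P[Q]=\frac12\sum_{|\mathbf a|=m}\ \sum_{u,v\le D}(Q_{\mathbf a})_{uv}\ \partial^{a_1}_{ub_1}\partial^{a_2}_{b_1b_2}\cdots\partial^{a_m}_{b_{m-1}v}.
$$

For $m\ge1$, define the cycle operator

$$
\mathcal C_m=\frac1{2m}\sum_{|\mathbf a|=m}\mathrm{tr}(\dot M_{\mathbf a})\ \partial^{a_1}_{b_1b_2}\cdots\partial^{a_m}_{b_mb_1}.
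$$

Expand $e'M_{\mathbf c}e$ or $\mathrm{tr}M_{\mathbf c}$ as a sum over walks on the indices. After differentiation, a surviving walk uses each differentiated edge once and otherwise avoids fresh indices. It must therefore traverse the whole path or cycle in consecutive steps.

A path can be traversed in two directions. So $\mathcal P[Q]$ acts by replacing a window $\mathbf a$ of $m$ consecutive factors by $Q_{\mathbf a}$, and summing over windows. For traces, windows are taken cyclically. Words shorter than $m$ give zero.

A cycle can be traversed in $2m$ ways. So $\mathcal C_m$ sends $\mathrm{tr}M_{\mathbf c}$ to $\mathrm{tr}\dot M_{\mathbf c}$ if $|\mathbf c|=m$. It annihilates all other traces and all $e'M_{\mathbf c}e$.

*Step 3: an identity.* Put $Q^1_{\mathbf a}=\dot M_{\mathbf a}$ for $|\mathbf a|=\kappa+1$, and $Q^2_{(a,\mathbf c,b)}=M_a\dot M_{\mathbf c}M_b$ for $|\mathbf c|=\kappa$. Define

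$$\mathcal D=\mathcal P[Q^1]-\mathcal P[Q^2]+\sum_{m=1}^{\kappa}\mathcal C_m-\kappa\,\mathcal C_{\kappa+1}.$$

We claim that

$$\mathcal DF=\tfrac d{d\tau}F(M(\tau))\quad\text{for every invariant polynomial }F.\tag{6}$$

First take $F=e'M_{\mathbf c}e$. If $|\mathbf c|\le\kappa$, both sides vanish. Otherwise, fix a position in $\mathbf c$. The windows of length $\kappa+1$ containing it form a nonempty consecutive run. The windows of length $\kappa+2$ containing it in their interior are the unions of adjacent members of this run, so there is one fewer of them. Each factor is thus differentiated once in total, as required.

Next take $F=\mathrm{tr}M_{\mathbf c}$. If $|\mathbf c|\ge\kappa+2$, the two counts are $\kappa+1$ and $\kappa$. If $|\mathbf c|=\kappa+1$, the first count is $\kappa+1$, and the last term of $\mathcal D$ subtracts $\kappa$. If $|\mathbf c|\le\kappa$, only $\mathcal C_{|\mathbf c|}$ contributes. So (6) holds on all generators.

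Finally, $\mathcal D$ obeys the first-order product rule on invariant functions. Indeed, any nonempty proper subset of the edges of a path or cycle has a fresh vertex of degree one. Changing the sign of that coordinate fixes $M(\tau)$ and every invariant function, but reverses the corresponding mixed derivative. That derivative must vanish, so all cross terms in Leibniz's formula are zero. This proves (6).

At any fixed argument, the Fourier transform of $\mathbb E_O\,g_{OMO'}$ is an entire invariant function of $M$. Applying (6) to its homogeneous parts gives
$$\tfrac d{d\tau}\mathbb E_O\,g_{OM(\tau)O'}=\mathcal D\,\mathbb E_O\,g_{OMO'}.$$
The same holds for the average $\bar{\mathcal D}$ of $\mathcal D$ over all choices of distinct fresh indices. Since $g_{OMO'}$ is $g_M$ with its argument rotated,

$$\Big\|\tfrac d{d\tau}\mathbb E_O\,g_{OM(\tau)O'}\Big\|_{L^1}\le\|\bar{\mathcal D}g\|_{L^1}\le\|\bar{\mathcal D}g/g\|_{L^2(g)},\qquad g=g_{M(\tau)}.\tag{7}$$

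*Step 4: the norm.* Each edge moves $\mathbf V$ in a direction $H$ with $\|H\|_F\le2\sqrt N$. By the heat equation, the derivative of $g$ in that direction is $\frac12\langle H,\nabla^2g\rangle$. After whitening, a derivative of $g$ along $m$ edges, divided by $g$, is therefore a Hermite polynomial of degree $2m$ with coefficient tensor $2^{-m}\bigotimes_l\mathbf V^{-1/2}H_l\mathbf V^{-1/2}$. As $\mathbf V\succeq I/4\gamma$, its second moment is at most
$$(2m)!\prod_{l=1}^m\|\mathbf V^{-1/2}H_l\mathbf V^{-1/2}\|_F^2\le CN^m.$$

Two such ratios are orthogonal if some fresh index $b$ occurs in only one of them. The other ratio does not depend on the $b$th variable of the data. Integrating out this variable gives a marginal density that does not depend on the edges at $b$, so its derivative along them is zero.

Averaging over $v$ distinct fresh indices therefore reduces the second moment to $CN^m/p^v$. Paths have $v=m-1$ with $m\in\{\kappa+1,\kappa+2\}$, and contribute at most $CN(N/p)^\kappa$. Cycles have $v=m$ and contribute at most $C$.

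The sum of the absolute coefficients of $\mathcal D$ is bounded, because $\|M_a\|+\|\dot M_a\|\le C(1+|a|)\rho^{|a|}$ by (3). Hence (7) is at most $C\{1+N(N/p)^\kappa\}^{1/2}$. Integration in $\tau$ finishes the proof. ∎

### C.4 Proof of Proposition 4

**(a)** Let $e=(1,0,0)'$ and $u=(1,1,0)'/\sqrt2$. Put
$$v_\tau=\big(-\tau/\sqrt2,\ 3\tau/\sqrt2,\ \sqrt{1-6\tau^2}\big)',\qquad G_\tau=uv_\tau',\qquad P=I+uu'.$$
Then $v_\tau'u=\tau$ and $v_\tau'Pv_\tau=1$, so $P-G_\tau PG_\tau'=I$. We have $e'M_0e=1/2$. Since $v_\tau'Pe=0$, also $e'M_ae=0$ for $a\ne0$. Finally, $e'G_\tau e=-\tau/2$.

**(b)** Consider probability measures with an atom at 0 and $r$ further atoms at distinct points of $(0,1)$. The map from their $2r$ free parameters to their moments $m_1,\dots,m_{2r}$ has nonsingular Jacobian. Indeed, a polynomial of degree at most $2r$ with a zero at 0 and $r$ other double zeros vanishes. So there is a smooth family $\mu_\tau$ with $m_1,\dots,m_{2r-1}$ constant and $dm_{2r}/d\tau=1$.

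Identify $L^2(\mu_\tau)$ with $\mathbb R^{r+1}$ through its orthonormal polynomials, and let $e$ be the constant function 1. Let $P_\tau$ be multiplication by $1+\lambda$. Put
$$\xi(\lambda)=\lambda(1+\lambda),\qquad \chi(\lambda)=\lambda-m_1,\qquad G_\tau=\eta\,\xi\chi'P_\tau^{-1}.$$
The matrix $P_\tau-I$ is positive semidefinite of rank $r$, and its range contains $\xi$. So the rank condition holds, and (A1) holds for a small fixed $\eta>0$.

Here $M_0$ is multiplication by $\lambda$, and $M_a=\eta^a(m_2-m_1^2)^{a-1}\xi\chi'$ for $a\ge1$. Note that $\chi'e=0$. By induction on $l\le2r-2$, a word of length $l$ sends $e$ to a polynomial $f$ of degree at most $l$ whose coefficients do not depend on $\tau$. Each inductive step uses only moments of order at most $2r-1$. For such an $f$, the numbers $e'M_af$ with $a\ge0$ use only these moments too, and $e'M_af=0$ for $a<0$. Thus all words of length at most $2r-1$ are constant.

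It remains to differentiate
$$e'G_\tau e=\eta(m_1+m_2)\Big\{1-(1+m_1)\int\frac{d\mu_\tau}{1+\lambda}\Big\}.$$
Let $\lambda_1,\dots,\lambda_r$ be the nonzero atoms of $\mu_0$, and put $\pi(\lambda)=\lambda\prod_l(\lambda-\lambda_l)^2$. Write
$$\frac1{1+\lambda}=\frac{1-\pi(\lambda)/\pi(-1)}{1+\lambda}+\frac{\pi(\lambda)}{\pi(-1)(1+\lambda)}.$$
The integral of the second term has derivative zero at $\tau=0$. The first term is a polynomial of degree exactly $2r$, so its integral has nonzero derivative.

**(c)** Let $x,y$ be noncommuting symbols standing for $G,G'$. When $\Sigma=I$, the $M_a$ are the formal series obtained from $P=\sum_{n\ge0}x^ny^n$. We construct a linear functional that detects $x$ but no word, and then realize it with few dimensions.

*A functional.* Take the vector space with basis consisting of a symbol $\star$ and all finite binary strings $\sigma$, including the empty string $\varnothing$. Operators act on the right. Let $E$ change a final digit $\mathtt0$ into $\mathtt1$, and annihilate all other strings. Define
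$$\star x=\varnothing,\qquad\sigma x=\sigma\mathtt0,\qquad\star y=\varnothing y=0,\qquad(\sigma\mathtt0)y=(\sigma\mathtt1)y=\sigma E-\sigma.$$
Then $x^2y^2=0$, so $P=1+xy$ and each $M_a$ is a finite sum. The operator $P$ fixes $\star$ and acts as $E$ on strings. Let $\Phi(F)$ be the coefficient of $\varnothing$ in $\star F$.

The span of $\star$ and the strings ending in $\mathtt1$ is invariant under every $M_a$. For $a\ge1$, the range of $x^aP$ lies in this span. For $a\ge0$, the operator $Py^a$ annihilates strings ending in $\mathtt1$, and sends $\star$ to $\star$ or 0. Hence

$$\Phi(x)=1,\qquad\Phi(1)=\Phi(y)=\Phi(M_{\mathbf a})=0\quad\text{for every word }\mathbf a.\tag{8}$$

*Truncation.* For a monomial $\omega$, we have $\Phi(\omega)=0$ unless $\omega=x\omega_1$, where $\omega_1$ traces the contour of a rooted tree, with $x$ moving away from the root and $y$ towards it. A non-root vertex starts with digit $\mathtt0$. After its $c$ children are visited, this has become $\mathtt0-c\cdot\mathtt1$, and deleting it contributes the factor $c-1$. So $\Phi(\omega)$ is the product of $c-1$ over the non-root vertices.

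A monomial in a word of length at most $\kappa$ contains $yx$ at most $\kappa-1$ times. Its tree therefore has at most $\kappa$ leaves. If $\Phi(\omega)\ne0$, no non-root vertex has exactly one child. The tree then has depth at most $\kappa$ and at most $2\kappa-1$ non-root vertices.

Let $\mathcal F$ consist of $1,x,y$ and the words of length at most $\kappa$. To evaluate $\Phi$ on $\mathcal F$, we may thus discard strings longer than $\kappa$ and monomials of degree at least $4\kappa$. Let $\mathsf X,\mathsf Y$ be the truncated matrices of $x,y$. They have order $2^{\kappa+1}$.

*Making $y$ the transpose of $x$.* Let $\mathsf S$ be the matrix indexed by $0,\dots,4\kappa-1$ with $\mathsf S_{l,l+1}=1$ and all other entries zero. Put
$$A_\varepsilon=\varepsilon(\mathsf X\otimes\mathsf S+\mathsf Y'\otimes\mathsf S').$$
A monomial of degree $l$ in $A_\varepsilon,A_\varepsilon'$ can connect the index $0$ to the index $l$ only by using $\mathsf S$ at every step. Hence, for $F\in\mathcal F$,

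$$\Phi(F)=\sum_{l<4\kappa}\Big(\text{coefficient of }\varepsilon^l\text{ in }F(A_\varepsilon,A_\varepsilon')_{(\star,0),(\varnothing,l)}\Big).$$

Give $\star$ length $-1$. Both $\mathsf X$ and $\mathsf Y'$ increase length by one, so $A_\varepsilon^{\kappa+2}=0$. The entries above are therefore polynomials in $\varepsilon$ of degree at most $2\kappa(\kappa+1)<5\kappa^2$. By interpolation, their coefficients are fixed linear combinations of their values at any $5\kappa^2$ distinct points.

Choose these points so small that $\|A_\varepsilon\|\le1/2$, and let $A$ be the direct sum of the corresponding matrices. Its order is $40\kappa^32^\kappa$. We obtain unit vectors $f,g$ and $\alpha>0$ such that $f'F(A,A')g=\alpha\Phi(F)$ for all $F\in\mathcal F$.

*The family.* Take $G=A\oplus A$ and $\Sigma=I$, so that (A1) holds. Put
$$e_\tau=(f+g\sin\tau,\ g\cos\tau)/\sqrt2.$$
By (8), $e_\tau$ is a unit vector, and $e_\tau'M_{\mathbf a}e_\tau$ is constant for $|\mathbf a|\le\kappa$. On the other hand, $e_\tau'Ge_\tau=\text{const}+(\alpha/2)\sin\tau$. A smooth rotation taking $e_\tau$ to $e_0$ gives the required family. ∎

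## D Proof of Theorems

### D.1 Proof of Theorem 1

By Lemma 3 and (A4),
$$\|\mathbb E\widehat M_{a,b}-M_a\|\lesssim\frac{(K+1)m^2}N\lesssim N^{-1/2},\qquad\mathrm{Var}\langle\widehat M_{a,b},F\rangle\lesssim\frac{\|F\|_F^2}N.$$
So $\mathbb E\{u'(\widehat M_{a,b}-M_a)v\}^2\lesssim\|u\|^2\|v\|^2/N$ for fixed $u,v$. Summing over the coordinate vectors $u$ gives $\mathbb E\|\widehat M_{a,b}v\|^2\lesssim R^2\|v\|^2$.

For a word of length $l$,
$$
\widehat w_{\mathbf a}-w_{\mathbf a}=\sum_{b=1}^le_i'M_{a_1}\cdots M_{a_{b-1}}(\widehat M_{a_b,b}-M_{a_b})\widehat M_{a_{b+1},b+1}\cdots\widehat M_{a_l,l}\,e_j.
$$
The random factors in each term are independent. Therefore $\mathbb E(\widehat w_{\mathbf a}-w_{\mathbf a})^2\lesssim R^{2(l-1)}/N$. The size of $\mathcal W$ depends only on $r$, so
$$\delta:=\max_{\mathbf a\in\mathcal W}R^{1-|\mathbf a|}|\widehat w_{\mathbf a}-w_{\mathbf a}|\quad\text{satisfies}\quad\mathbb E\delta^2\lesssim1/N.$$

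By Proposition 1 and (A2), $[G,P-I]$ has rank at most $r$. Its columns, those of $G'$, and $e_i,e_j$ span a space of dimension at most $2r+2$. Restrict the model to this space, adding white noise coordinates if needed. This gives an element of $\mathcal S$ with the same $G_{ij}$ and the same $w_{\mathbf a}$. It belongs to $\mathcal S^{\rm iso}$ if $\Sigma=I$.

The $w_{\mathbf a}$ are Lipschitz on $\mathcal S$. By the definition of $(\widehat G,\widehat P)$,
$$\max_{\mathbf a\in\mathcal W}R^{1-|\mathbf a|}|w_{\mathbf a}(\widehat G,\widehat P)-w_{\mathbf a}|\le2\delta+C/N.$$
Proposition 2 now gives $|\widehat G_{ij}-G_{ij}|\lesssim R^\kappa(\delta+1/N)$. ∎

### D.2 Proof of Theorems 2 and 3

*Upper bounds.* By (A4), $|\mathcal K|m^2\lesssim\sqrt{n_{\mathcal K}}$. Lemma 3 then shows that the weighted mean of the $\widehat\phi_k$ estimates the weighted mean of the $\phi_k$ with squared error at most $C/n_{\mathcal K}$. The latter mean equals $\phi_0$ if $\mathcal K=\{0\}$, and is within $h$ of $\phi_0$ if $\mathcal K=\mathcal A_0$. This gives the first two terms of (1). Theorem 1 gives the third, and truncation gives the minimum with 1.

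*The first two terms of the lower bound.* Take $L=0$ and $\Sigma=I$. Compare $S_k=0$ for all $k$ with $S_k=\delta e_ie_j'$ for $k\in\mathcal K$ and zero otherwise. For $|\delta|\le1/2$, condition (A1) holds and the Kullback–Leibler divergence is at most $Cn_{\mathcal K}\delta^2$. Apply Le Cam's two-point bound twice: with $\mathcal K=\mathcal A_0$ and $\delta=cn_{\mathcal A_0}^{-1/2}$, and with $\mathcal K=\{0\}$ and $\delta=c(h\wedge n_0^{-1/2})$.

*The third term.* If $N\ge p$, or if $p$ is bounded by a constant, this term is at most $C/N$ and is already covered. Otherwise, take a $\kappa$-matched family from Proposition 4. Use (a) or (b) with $\kappa=2r-1$ for Theorem 2, and (a) or (c) with $\kappa=\underline\kappa$ for Theorem 3. Set $S_k=0$ and $L=OG_\tau O'$.

If $i=j$, identify $e$ with $e_i$, so that $(B_0)_{ij}=e'G_\tau e$. If $i\ne j$, carry out the construction in $(e_i-e_j)^\perp$ with $e=(e_i+e_j)/\sqrt2$, and put white noise in the remaining direction. Then $(B_0)_{ij}=e'G_\tau e/2$. In both cases the coefficient does not depend on $O$, and all parameters lie in the required class.

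Choose $\tau^2=c\,\{1\wedge N^{-1}(p/N)^\kappa\}$ with $c$ small. Proposition 3 gives $\mathrm{TV}(\mathbb Q_0,\mathbb Q_\tau)\le1/2$, while the two coefficients differ by at least a constant times $\tau$. Le Cam's bound for two mixtures shows that the risk is at least a constant times $\tau^2$. ∎

*Proof of Remark 4.* The upper bound follows from $|(B_0-S_0)_{ij}|\le\theta$. The first two terms of the lower bound used $L=0$, so they still apply.

For the third term, use the family with $r-1$ factors. Set $S_k=(e'G_\tau e)ee'$ for all $k$ and $L=OG_\tau O'-S_0$, so that (A2) holds. Now $L$ is a bounded combination of boundedly many outer products of unit vectors. In each of them, at least one vector is uniform on the unit sphere of a space of dimension at least $p-2$. Hence $\|L\|_\infty\le C\sqrt{\log p/p}$ with probability at least $0.9$. Conditioning both priors on this event leaves the total variation distance at most $0.7$, which suffices. ∎

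### D.3 Proof of Theorem 4

Cut each series into $2g$ equal pieces and keep the even-numbered ones. This gives $g$ data sets, which Lemma 2 allows us to treat as independent. For each $(i,j)$ and each set $J'$ with $|J'|\le2s$, run Algorithm 1 on every data set with columns $J'\cup\{i,j\}$. Let $\widehat\theta_{ij}(J')$ be the median of the $g$ outputs.

If $J'$ contains the true set $J$, each output has risk at most $\varepsilon^2/4$, where $\varepsilon^2=Cg^{\kappa+1}\psi_\kappa$. By the inequalities of Chebyshev and Hoeffding, the median is within $\varepsilon$ of $(B_0)_{ij}$ with probability at least $1-e^{-g/8}$. There are at most $(p+1)^{2s+2}$ triples $(i,j,J')$. So with probability at least $1-1/N$, this holds for all triples with $J'\supset J$.

For each $(i,j)$, choose a set $J_1$ with $|J_1|\le s$ that minimizes the diameter of
$$\{\widehat\theta_{ij}(J'):\ J'\supset J_1,\ |J'|\le2s\},$$
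and output $\widehat\theta_{ij}(J_1)$. On the event above, the choice $J_1=J$ gives diameter at most $2\varepsilon$. The output is therefore within $2\varepsilon$ of $\widehat\theta_{ij}(J_1\cup J)$, and hence within $3\varepsilon$ of $(B_0)_{ij}$. The complementary event contributes at most $C/N\lesssim\psi_\kappa$. ∎

### D.4 Proof of Corollary 1

By Theorem 1, $\sqrt{n_0}(\widehat G_{ij}-G_{ij})\to0$ in probability. In the notation of Lemma 3, the regression error is $\tilde z_{t,i}+\zeta_{t,i}$. The innovations $\tilde z_t$ are i.i.d. $N(0,P_{JJ})$ and independent of the past of $z$.

The sample covariance of $Z_t$ has error $O_P(m/\sqrt{n_0})$. The sample covariance of $Z_t$ with the regression error is $O_P(\sqrt{m/n_0})$. The product of these is $o_P(n_0^{-1/2})$, since $m^4\lesssim n_0$. So we may replace the inverse sample covariance by $\Omega$.

By partitioned inversion and (2), the coordinate of $\Omega Z_t$ corresponding to $X_{t-1,j}$ is within $CN^{-2}$ in $L^2$ of $(P_{JJ}^{-1}\tilde z_{t-1})_j$. Therefore
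$$\sqrt{n_0}\,(\widehat\phi^{\,\rm ols}-\phi_0)=n_0^{-1/2}\sum_t\tilde z_{t,i}\,(P_{JJ}^{-1}\tilde z_{t-1})_j+o_P(1).$$
The summands are 1-dependent martingale differences with bounded fourth moments and variance $\sigma^2=P_{ii}(P_{JJ}^{-1})_{jj}\in[1/\gamma,\gamma]$. The martingale central limit theorem applies. The same estimates give $n_0\widehat{\rm se}^2/\sigma^2\to1$ in probability, and the result follows. ∎
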